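\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\trans}{^{\mathrm{T}}}

\title{A Short Proof of the Error Bound for Distribution Matching\\ with an Unobservable Source Subpopulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Ying et al.\ (2026), a high-probability error bound for target subpopulation proportions estimated by Kullback--Leibler distribution matching.
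We give a short, self-contained proof.
By concavity, the estimator can be far from the truth only if one of two fixed parameter values has a plug-in likelihood at least as large as that of the truth.
Markov's inequality bounds the probability of this event, and one algebraic identity accounts for the error of the fitted classifier.
No preliminary consistency result, strong convexity or empirical process theory is needed.
The argument also strengthens the theorem: it removes a logarithmic factor and gives explicit constants that hold at every sample size and do not depend on the target proportions.
\end{abstract}
\noindent{\bf Key Words:} Label shift, Distribution matching, Hellinger affinity

\section{Introduction}\label{sec:intro}

In unsupervised domain adaptation, a classifier is trained on labeled source data and used in a target domain where no labels are seen.
When the two domains consist of the same subpopulations in different proportions, the classifier can be corrected once the target proportions are known.
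The accuracy of the correction then depends on how well these proportions are estimated.

\citet{ying2026} study four subpopulations, indexed by a binary label $Y$ and a binary background $A$, of which $(Y=1,A=1)$ never occurs in the source.
They estimate the vector $\bb$ of the two target proportions with $A=0$ by distribution matching.
Their main result (their Theorem~1) states that, with probability at least $1-6\delta$,
\begin{equation}\label{eq:original}
\|\wh\bb-\bb\|_1\le c_{10}\,\chi_n\sqrt{\log(1/\delta)},
\qquad
\chi_n=r_{n_{1\cdot0}}\sqrt{\log n_{0\cdot0}}+n_{1\cdot0}^{-1/2}+n_{0\cdot0}^{-1/2}.
\end{equation}
Here $n_{1\cdot0}$ and $n_{0\cdot0}$ count the source and target observations with $A=0$, and $r_{n_{1\cdot0}}$ is the pointwise convergence rate of the source classifier.

Their proof expands the score in each of three estimated nuisance quantities and bounds the three mixed derivatives.
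It also uses a maximal inequality for the classifier error, a consistency theorem to localize the estimator, a chaining bound for the score process, and strong convexity of the negative population objective.

We replace these steps by a comparison of the likelihood at two points.
The contributions are as follows:
\begin{itemize}
\item We prove (\ref{eq:original}) for the same estimator, in the same model and under the same assumption on the classifier. The only probabilistic tools are the inequalities of Markov, Jensen and Cauchy--Schwarz, and Hoeffding's bound for a binomial proportion.
\item We show that the factor $\sqrt{\log n_{0\cdot0}}$ can be deleted from $\chi_n$.
\item We give explicit constants. They hold for all sample sizes and all values of $\bb$, including the boundary values that the original proof sets aside.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Maximum likelihood under label shift}
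Within the stratum $A=0$, the estimator is that of \citet{saerens2002}.
Its objective is known to be concave; see, e.g., \citet{alexandari2020}.
\citet{garg2020} bound its error through the smallest eigenvalue of the Hessian, assuming that the argument of the logarithm stays away from zero.
\citet{maity2023} obtain a rate of the form $\chi_n$ for exponential tilt models under a strong convexity assumption.
Their theorem is the closest precursor of (\ref{eq:original}).

\paragraph{Hellinger bounds for mixing weights}
Two papers are closest in method to this one.
For two known components and a weight bounded away from $0$ and $1$, \citet{jiao2012} derive a sub-Gaussian tail bound from a general theorem of Ibragimov and Has'minskii.
\citet{lecestre2025} treats any number of misspecified components and arbitrary weights, using the theory of $\rho$-estimators \citep{baraud2018}.
His Corollary~3.5 and Theorem~4.3 have a sampling term of order $\{(\log m)/m\}^{1/2}$ for $m$ target observations, whereas (\ref{eq:original}) requires $m^{-1/2}$.
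Like us, both papers measure the separation of the components in total variation.
We do not use the general theorems on which they rely.

\paragraph{Origin of the tools}
The devices in our proof are classical.
Locating a one-dimensional M-estimator by examining fixed points on either side of the truth goes back at least to \citet{huber1964}; see \citet{micaletto2026} for a recent finite-sample use.
Applying Markov's inequality to a power of the likelihood ratio is the method of \citet{chernoff1952}, and the comparison of Hellinger affinity with total variation can be found in \citet{lecam1973}.
Averaging a density with the true one, so that likelihood ratios are bounded below, is standard in the study of maximum likelihood \citep{birge1993,geer2000}.
What we add is their combination with the identity (\ref{eq:identity}) below, which lets the fixed-point comparison tolerate an estimated classifier.

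\section{Problem Setup and Notation}\label{sec:setup}

We use the model of \citet{ying2026}.
Let $\X$ be the feature vector, and let $R=1$ mark the source and $R=0$ the target.
The data are two independent i.i.d.\ samples: $n_1$ source copies of $(\X,Y,A)$ and $n_0$ target copies of $(\X,A)$.
The law of $\X$ given $(Y,A)$ is common to both domains.
Write $\beta_{ya}=\pr(Y=y,A=a\mid R=0)$ and $\bb=(\beta_{10},\beta_{00})\trans$, and let
\[
\varrho=\beta_{10}+\beta_{00},\qquad
b_1=\pr(Y=1\mid R=1,A=0),\qquad
\xi_0(\x)=\pr(Y=1\mid \X=\x,R=1,A=0).
\]
Both subpopulations with $A=0$ occur in the source, so $b_*=\min(b_1,1-b_1)>0$.
We take $\varrho>0$, since otherwise no target observation has $A=0$ and there is nothing to prove.

Abbreviate $N=n_{1\cdot0}$ and $m=n_{0\cdot0}$, and let $\X_1,\dots,\X_m$ be the target features with $A=0$.
Let $\wh\varrho=m/n_0$, let $\wh b_1$ be the fraction with $Y=1$ among the $N$ source observations with $A=0$, and let $\wh\xi_0$ be an estimate of $\xi_0$ trained on the source data.
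The distribution matching estimator is any
\begin{equation}\label{eq:estimator}
\wh\beta_{10}\in\operatorname*{arg\,max}_{0\le\beta\le\wh\varrho}\ \sum_{i=1}^m
\log\left\{\frac{\wh\xi_0(\X_i)}{\wh b_1}\,\beta+\frac{1-\wh\xi_0(\X_i)}{1-\wh b_1}\,(\wh\varrho-\beta)\right\},
\qquad \wh\beta_{00}=\wh\varrho-\wh\beta_{10}.
\end{equation}
When the objective is undefined, for instance when $\wh b_1\in\{0,1\}$, let $\wh\bb$ be any vector of $\ell_1$ norm at most one.
Thus $\|\wh\bb-\bb\|_1\le2$ always.
Error bounds are read as $+\infty$ if $N=0$ or $m=0$.

All densities and integrals over $\x$ are taken with respect to the law of $\X$ given $(R=1,A=0)$, and its null sets are ignored.
By Bayes' rule, the densities of $\X$ given $(Y,A)=(1,0)$ and $(0,0)$ are
\[
p_{10}=\xi_0/b_1,\qquad p_{00}=(1-\xi_0)/(1-b_1).
\]
Assumption~\ref{ass} below concerns the logits of $\xi_0$ and $\wh\xi_0$, where $\logit u=\log\{u/(1-u)\}$.
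It presupposes that both functions take values in $(0,1)$, so both densities are positive.

\section{Proposed Approach}\label{sec:method}

We first write (\ref{eq:estimator}) as the estimation of one mixing weight with a distorted component, and then state a deviation bound for that problem.

\subsection{Reduction to one mixing weight}\label{sec:reduction}

Put $\theta=\beta_{10}/\varrho$ and $\wh\theta=\wh\beta_{10}/\wh\varrho$.
Since $\bb=\varrho\,(\theta,1-\theta)\trans$ and $\wh\bb=\wh\varrho\,(\wh\theta,1-\wh\theta)\trans$,
\begin{equation}\label{eq:split}
\|\wh\bb-\bb\|_1\le|\wh\varrho-\varrho|+2|\wh\theta-\theta|.
\end{equation}
For $t\in[0,1]$ and a positive function $w$, define
\begin{equation}\label{eq:g}
g_t=t\,p_{10}+(1-t)\,p_{00},\qquad \wh g_t=t\,w\,p_{10}+(1-t)\,p_{00}.
\end{equation}
Given $m$ and the source data, $\X_1,\dots,\X_m$ are i.i.d.\ with density $g_\theta$.
Now choose $w$ by
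\begin{equation}\label{eq:w}
\log w=D-(\logit\wh b_1-\logit b_1),\qquad D=\logit\wh\xi_0-\logit\xi_0 .
\end{equation}
Then $wp_{10}/p_{00}=(\wh\xi_0/\wh b_1)\big/\{(1-\wh\xi_0)/(1-\wh b_1)\}$.
At $\beta=\wh\varrho\,t$, the expression in braces in (\ref{eq:estimator}) is therefore $\wh g_t(\X_i)$ times a positive factor free of $t$.
Hence $\wh\theta$ maximizes $\sum_i\log\wh g_t(\X_i)$ over $[0,1]$.
The source data enter only through $w$, and $\wh g_t$ need not integrate to one.

\subsection{Identification}\label{sec:ident}

Throughout, we keep the identification condition $p_{10}\ne p_{00}$ of \citet[Lemma~1]{ying2026}, that is,
\[
\Delta=\frac12\int|p_{10}-p_{00}|\in(0,1].
\]
Their theorem does not restate this condition, but their proof uses it through strong convexity, and it cannot be dropped.
If $\Delta=0$, changing $\theta$ with everything else fixed leaves the law of the data unchanged, so no estimator is consistent at two different values of $\theta$.

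\subsection{Comparing the likelihood at two points}

\begin{lemma}\label{lem}
Let $w$ be a fixed positive measurable function with $\varepsilon=\int(e^{|\log w|}-1)\,g_{1/2}<\infty$.
Let $\X_1,\dots,\X_m$ be i.i.d.\ with density $g_\theta$, where $\theta\in[0,1]$, and let $\wh\theta$ maximize $\sum_i\log\wh g_t(\X_i)$ over $t\in[0,1]$.
For every $L>0$, with probability at least $1-2e^{-L}$,
\[
|\wh\theta-\theta|\le\frac{8\varepsilon}{\Delta^2}+\frac1\Delta\sqrt{\frac{8L}{m}}.
\]
\end{lemma}

Appendix~\ref{app:method} contains the proof.
The idea is that moving the weight by $h$ lowers the mean square root of the likelihood ratio by at least $h^2\Delta^2/2$, while the distortion $w$ raises it by at most $2h\varepsilon$.
The first effect dominates once $h$ exceeds a multiple of $\varepsilon/\Delta^2$.

\section{Theoretical Results}\label{sec:theory}

The condition on the classifier is Assumption~1 of \citet{ying2026}.
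As in their Remark~1, it is imposed for each given value of the subsample size $N$.

\begin{assumption}\label{ass}
Let $\f=\frac12(\logit\xi_0,-\logit\xi_0)\trans$ be the vector of centered logits, and form $\wh\f$ from $\wh\xi_0$ in the same way.
For some $c>0$ and some positive sequence $r_N\to0$,
\[
\pr\bigl\{\|\wh\f(\x)-\f(\x)\|_2>u\bigr\}\le\exp\{-u^2/(c^2r_N^2)\}
\quad\text{for almost every $\x$ and all $u>0$.}
\]
\end{assumption}

\begin{theorem}\label{thm}
In the model above, let Assumption~\ref{ass} hold and let $\delta\in(0,1)$.
With probability at least $1-4\delta$,
\begin{equation}\label{eq:main}
\|\wh\bb-\bb\|_1\le
\left\{\frac{96}{\Delta^2}\left(c\,r_{n_{1\cdot0}}+\frac{1}{b_*\sqrt{n_{1\cdot0}}}\right)+\frac{7}{\Delta\sqrt{n_{0\cdot0}}}\right\}\sqrt{\log(2/\delta)}.
\end{equation}
In particular, (\ref{eq:original}) holds with probability at least $1-6\delta$ for $c_{10}=200\max(c,1/b_*)/\Delta^2$.
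\end{theorem}

Appendix~\ref{app:theory} proves the theorem by bounding $\varepsilon$ for the function $w$ in (\ref{eq:w}).
The estimates $\wh\xi_0$ and $\wh b_1$ may be computed from the same source observations.

\begin{remark}
The factor $\sqrt{\log n_{0\cdot0}}$ in $\chi_n$ comes from taking the largest classifier error over the target sample.
It is absent from (\ref{eq:main}) because $\varepsilon$ is an average.
Thus $\wh\bb$ is consistent whenever $n_{1\cdot0}$ and $n_{0\cdot0}$ both tend to infinity, with no condition on their relative growth.
The bound (\ref{eq:main}) can also be substituted for the term $\|\wh\bb-\bb\|_1$ in the prediction bound of \citet[Proposition~2]{ying2026}.
\end{remark}

\section{Discussions and Conclusions}

The error bound for distribution matching follows from one likelihood comparison on each side of the true weight, together with a moment bound for the classifier error.
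The comparison points do not depend on the target features, so no uniform convergence is required.
The objective is never differentiated, so weights at or near $0$ and $1$ need no separate treatment.

The argument uses the fact that the label is binary.
With three or more classes, the boundary of a neighborhood of the true weights is no longer a pair of points, and a further step, such as a covering argument, would be needed.
We have not tried to optimize the numerical constants or the dependence on $\Delta$.

\appendix
\section{Appendix}

\subsection{Proof for Section~\ref{sec:method}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem}]
Let $h=4\varepsilon/\Delta^2+\sqrt{2L/m}/\Delta$, which is half the claimed bound.
We show that $\pr(\wh\theta\ge\theta+2h)\le e^{-L}$.
We may assume $\theta+2h\le1$, as otherwise the event is empty.

Let $t=\theta+h$.
On the event, $t$ lies between $\theta$ and the maximizer $\wh\theta$ of a concave function, so $\prod_i\wh g_t(\X_i)\ge\prod_i\wh g_\theta(\X_i)$.
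Markov's inequality, applied to the square root of the ratio of these products, gives
\begin{equation}\label{eq:markov}
\pr(\wh\theta\ge\theta+2h)\le\left(\int g_\theta\sqrt{\wh g_t/\wh g_\theta}\right)^m .
\end{equation}

Multiplying out (\ref{eq:g}) yields the identity
\begin{equation}\label{eq:identity}
\wh g_t\,g_\theta-g_t\,\wh g_\theta=(t-\theta)(w-1)\,p_{10}\,p_{00}.
\end{equation}
Since $t$ is the midpoint of $\theta$ and another point of $[0,1]$, both $\wh g_t/\wh g_\theta$ and $g_t/g_\theta$ are at least $1/2$.
The square root is $1$-Lipschitz on $[1/2,\infty)$, so
\[
\left|g_\theta\sqrt{\wh g_t/\wh g_\theta}-\sqrt{g_tg_\theta}\right|
\le g_\theta\left|\frac{\wh g_t}{\wh g_\theta}-\frac{g_t}{g_\theta}\right|
=\frac{h\,|w-1|\,p_{10}\,p_{00}}{\wh g_\theta}
\le2h\,(e^{|\log w|}-1)\,g_{1/2}.
\]
The last step uses $\wh g_\theta\ge\min(w,1)\min(p_{10},p_{00})$ and $\max(p_{10},p_{00})\le2g_{1/2}$.
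The right side integrates to $2h\varepsilon$.

Since $\int|g_t-g_\theta|=2h\Delta$, the Cauchy--Schwarz inequality gives
\[
\int\sqrt{g_tg_\theta}
\le\left\{\int\min(g_t,g_\theta)\int\max(g_t,g_\theta)\right\}^{1/2}
=\sqrt{(1-h\Delta)(1+h\Delta)}\le1-\frac{h^2\Delta^2}{2}.
\]
The integral in (\ref{eq:markov}) is therefore at most
\[
1-\frac{h^2\Delta^2}{2}+2h\varepsilon
=1-\frac{\Delta^2}{2}\,h\left(h-\frac{4\varepsilon}{\Delta^2}\right)\le1-\frac Lm\le e^{-L/m},
\]
as required.
The same argument with $t=\theta-h$ gives $\pr(\wh\theta\le\theta-2h)\le e^{-L}$.
\end{proof}

\subsection{Proof for Section~\ref{sec:theory}}\label{app:theory}

We use the inequality of \citet{hoeffding1963} in the following form: the proportion of successes in $k$ i.i.d.\ Bernoulli trials is within $\sqrt{L/(2k)}$ of its mean with probability at least $1-2e^{-L}$.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $L=\log(2/\delta)$.
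By Hoeffding's inequality and $m\le n_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:rho}
|\wh\varrho-\varrho|\le\sqrt{L/(2m)}.
\end{equation}
Now condition on $N,m\ge1$, and set $\sigma=c\,r_N$ and $s=\sigma\sqrt L+\sqrt{L/N}/b_*$.
We may assume $s\le1/3$, since otherwise the right side of (\ref{eq:main}) exceeds $2$.

\medskip\noindent\textbf{Bound on the classifier error.}
As $|D|=\sqrt2\,\|\wh\f-\f\|_2$, Assumption~\ref{ass} says that $\pr\{|D(\x)|>u\}\le e^{-u^2/(2\sigma^2)}$.
Hence $E\,e^{D(\x)^2/(4\sigma^2)}\le1+\int_1^\infty v^{-2}\,dv=2$.
Let $\lambda=\sqrt L/\sigma$, and note that $\lambda\ge3L>1$ and $\lambda|D|\le L+D^2/(4\sigma^2)$.
By Jensen's inequality and Fubini's theorem,
\[
E\left\{\left(\int e^{|D|}g_{1/2}\right)^{\lambda}\right\}\le\int E\bigl(e^{\lambda|D|}\bigr)\,g_{1/2}\le2e^L .
\]
By Markov's inequality, with probability at least $1-2e^{-L}=1-\delta$,
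\begin{equation}\label{eq:D}
\int e^{|D|}g_{1/2}\le e^{2L/\lambda}=e^{2\sigma\sqrt L}.
\end{equation}

\medskip\noindent\textbf{Bound on the source proportion.}
With probability at least $1-\delta$, Hoeffding's inequality gives $|\wh b_1-b_1|\le\sqrt{L/(2N)}\le b_*s\le b_*/2$.
The logit is $(4/b_*)$-Lipschitz on $[b_*/2,1-b_*/2]$, so on this event
\begin{equation}\label{eq:b}
|\logit\wh b_1-\logit b_1|\le3\sqrt{L/N}/b_* .
\end{equation}

\medskip\noindent\textbf{Conclusion.}
When (\ref{eq:D}) and (\ref{eq:b}) hold, the function $w$ in (\ref{eq:w}) has $\varepsilon\le e^{3s}-1\le6s$, because $3s\le1$.
Apply Lemma~\ref{lem} conditionally on the source data and the fitted classifier.
Outside a further event of probability at most $\delta$,
\[
|\wh\theta-\theta|\le\frac{48s}{\Delta^2}+\frac1\Delta\sqrt{\frac{8L}m}.
\]
Together with (\ref{eq:split}) and (\ref{eq:rho}), this gives (\ref{eq:main}), since $2\sqrt8+1/\sqrt2<7$ and $\Delta\le1$.
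The conditional failure probabilities total at most $3\delta$.
Averaging over $(N,m)$ and adding that of (\ref{eq:rho}) gives $4\delta$.

For (\ref{eq:original}), only $\delta<1/6$ matters, and then $L\le2\log(1/\delta)$.
If $m=1$, the right side of (\ref{eq:original}) exceeds $2$.
If $m\ge2$, then $\sqrt{\log m}>0.8$, and (\ref{eq:main}) implies (\ref{eq:original}) because $96\sqrt2/0.8<200$.
\end{proof}

\end{document}
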